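# Infinite Width Softmax Graph Attention: Tight Bounds for Closed Forms and #P-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Cobanoglu (2023) obtains closed forms for the Gaussian Process (GP) and the Neural Tangent Kernel (NTK) of a Graph Attention Network by replacing its Softmax with an elementwise nonlinearity. This work determines how far such closed forms can go when the Softmax is kept. We measure a formula by the number $k$ of node indices it uses at once, and allow it any length and any scalar functions. Cobanoglu's node-level formulas have $k\le4$.

For one Softmax layer with bounded features, the best worst-case error of a $k$-index formula is $\exp(-\Theta(k))$, for both the GP and the NTK. An exact formula on $n$ nodes needs $\Omega(n)$ indices. These bounds are unconditional. We also prove that evaluating a single Kernel entry is #P-hard. Under the Exponential Time Hypothesis, accuracy $\varepsilon$ requires time $\varepsilon^{-\Omega(1)}$, so Monte Carlo sampling is optimal up to the value of the exponent. All lower bounds hold on a star graph.

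## 1 Introduction

Infinite width limits turn Graph Neural Networks into Kernel methods, which are most useful when the Kernel has a closed form. Cobanoglu (2023) gives such forms for three architectures. The third, GAT\*, is a variant of the Graph Attention Network of Veličković et al. (2018). It drops the Softmax, on the grounds that the Gaussian second moments of the Softmax have no closed form. That claim is not proved, and it leaves room for a longer formula, a very accurate approximation or a fast algorithm.

We examine all three possibilities. The contributions are:

1. A lower bound on the error of every formula with few node indices (Theorem 3.1).
2. A family of formulas attaining this bound up to the constant in the exponent (Theorem 3.2).
3. Running time lower bounds for arbitrary algorithms (Theorem 3.3).

### 1.1 Notation

$A$ is the 0-1 adjacency matrix, with self loops, of a graph on $n$ nodes, and $N(i)=\{s:A_{is}=1\}$. For a data matrix $X\in\mathbb R^{d_0\times n}$ we put $x_s=X_{\cdot s}/\sqrt{d_0}$ and $\Lambda_{st}=\langle x_s,x_t\rangle$. We assume $\|x_s\|\le1$ throughout.

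We fix a score scale $\beta>0$ and a LeakyRelu slope $a\in[0,1]$, and set
$$\varphi(u)=\exp(\beta\max(u,au)).$$
Constants, including those in $O(\cdot)$, depend only on $a$ and $\beta$. The letter $C$ may change its value from line to line.

### 1.2 Closed Forms are Formulas with Few Indices

**Definition 1.1 ($k$-index formula).** Take $k\ge2$ index variables, which range over the nodes, and any number of real variables. The real variables are formulas, and so are $A_{st}$, $\Lambda_{st}$ and $\delta_{st}$ for index variables $s,t$. Further formulas are built by

- applying any function $\mathbb R^p\to\mathbb R$ to $p$ formulas,
- summing a formula over an index variable,
- integrating a formula over a real variable, with value $0$ if the integral does not exist.

Variables may be reused, and a formula may depend on $n$. A formula for a Kernel has no free variables other than two indices $i,j$.

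Matrix products, Hadamard products, traces and degree normalizations need three indices. So do matrix inverses, by the Cayley–Hamilton theorem. An entry of $\mathbb E[\sigma(u)\sigma(u)^T]$ is a function of three covariance entries. Hence the node-level GP and NTK of the standard and Skip-Concatenate networks are 3-index formulas, for every depth and activation. The GAT\* Kernels sum over a neighbor of $i$ and a neighbor of $j$, so they are 4-index formulas at every depth.

## 2 Related Work

Hron et al. (2020) derived the GP and NTK of attention networks with infinitely many heads. With the usual scaling their Softmax Kernel is a Gaussian expectation, which they estimate by sampling. Cobanoglu (2023) builds on that work. Ayday, Yang and Ghoshdastidar (2026) derive the GP of graph attention with Softmax, again as an expectation, and give closed forms for linear and Relu attention. Davidovich and Ringel (2026) bound the cost of Monte Carlo evaluation of transformer Kernels from above. With only two scores, such expectations are logistic-normal integrals (see Pirjol, 2026). We know of no earlier lower bound for formulas or algorithms that evaluate these Kernels.

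The hardness results of Keles et al. (2023) and Haverbeck et al. (2026) concern a different task. They give quadratic lower bounds for evaluating attention with given weights, which takes polynomial time. Here the difficulty comes from averaging over the weights.

Several of our tools are borrowed. Definition 1.1 is the tensor language of Geerts and Reutter (2022), extended by integrals. The hard instances adapt the parity gadgets of Cai, Fürer and Immerman (1992). Lemma A.5 is their argument, in the bijective form of Hella (1996). Curticapean (2024) used such gadgets to prove #P-hardness of counting problems. Differentiating a Gaussian expectation in its covariance is the identity of Price (1958). Theorem 3.2 starts from the geometric series for a reciprocal, which is familiar from unbiased estimation (Booth, 2007).

Two steps are new. Lemma A.3 shows that a Softmax of fixed temperature detects the parity of the gadgets at scale $\exp(-O(n))$. The proof of Theorem 3.2 recenters the geometric series after every term, which makes it converge despite lognormal tails.

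## 3 Infinite Width Graph Attention with Softmax

### 3.1 Recap: Gaussian Process and Neural Tangent Kernel

We use one GAT\* layer with the Softmax restored. In Cobanoglu's parameters, $\sigma_w=1$ and $\beta=\sigma_c/\sqrt2$.

**Definition 3.1 (Softmax GAT\* layer).** For $c=(c_1,c_2)\in\mathbb R^{2d_0}$ and $s\in N(i)$ let
$$u_{is}=\langle c_1,x_i\rangle+\langle c_2,x_s\rangle,\qquad p_{is}=\frac{\varphi(u_{is})}{\sum_{t\in N(i)}\varphi(u_{it})},\qquad f_i(c)=\sum_{s\in N(i)}p_{is}x_s .$$
With $H$ heads, the output at node $i$ is $H^{-1/2}\sum_h\langle w^h,f_i(c^h)\rangle$. All $w^h$ and $c^h$ are independent standard Gaussian vectors.

The heads are independent, and $f_i$ and $\nabla_cf_i$ are bounded. As $H\to\infty$, the Central Limit Theorem and the Law of Large Numbers give the GP covariance and the NTK:
$$K_{ij}=\mathbb E\langle f_i,f_j\rangle,\qquad \Theta_{ij}=K_{ij}+\mathbb E\langle\nabla_cf_i,\nabla_cf_j\rangle_F .$$
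We treat both at once by writing $\kappa=K+\theta(\Theta-K)$ with $\theta\in\{0,1\}$. The integrand is bounded, so $O(\varepsilon^{-2})$ samples of $c$ estimate an entry within $\varepsilon$ with probability $2/3$.

### 3.2 Closed Forms

**Theorem 3.1 (Lower bound).** There is a constant $C$ such that the following holds for every $n\ge C$. The star on $n$ nodes, with center $0$, has two feature assignments such that

- every formula with at most $n/C$ indices takes the same value on both at $(i,j)=(0,0)$, and
- the two values of $\kappa_{00}$ differ by at least $\exp(-Cn)$.

The proof is in Appendix A.3.

*Proof sketch.* We encode a cubic expander in the correlations between the leaves, and reverse the sign of the correlations along one of its edges. A formula with few indices cannot see this change. The Softmax denominator couples all leaves, and the change appears in a Taylor coefficient of $\kappa_{00}$ that we bound from below.

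**Theorem 3.2 (Upper bound).** There is a constant $C$ such that, for every $k$, some $k$-index formula approximates $\kappa_{ij}$ within $C\exp(-k/C)$, for all graphs, features and pairs $i,j$.

The proof is in Appendix A.4.

*Proof sketch.* We expand the reciprocal of the Softmax denominator one term at a time. Each term names a few new nodes. We condition on their scores and update the center of the expansion. Each step shrinks the expected absolute remainder by a constant factor.

**Corollary 3.1.** As $\varepsilon\to0$, a formula for $K$ or $\Theta$ with worst-case error $\varepsilon$ on graphs of every size needs $\Theta(\log(1/\varepsilon))$ indices, and this many suffice. An exact formula on $n$ nodes needs $\Omega(n)$ indices.

*Proof.* Apply Theorem 3.1 with $n=\lceil Ck\rceil$. On one of the two instances, a $k$-index formula is wrong by at least half the gap. Theorem 3.2 gives the converse. The last statement follows directly from Theorem 3.1. ∎

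### 3.3 Running Time

An algorithm receives $A$, a rational Gram matrix $\Lambda$, a pair of nodes and an additive accuracy $\varepsilon$. The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\delta N})$.

**Theorem 3.3 (Hardness).** The following hold already for the center entry $\kappa_{00}$ of a star.

1. For some constant $C$, computing $\kappa_{00}$ within $2^{-Cn}$ is #P-hard under Turing reductions.
2. Under ETH there is $\gamma>0$ such that no algorithm computes $\kappa_{00}$ within $\varepsilon$ in time $2^{\gamma n}\varepsilon^{-\gamma}$ times a polynomial in the input length. Under the randomized ETH, this also holds for randomized algorithms.

The proof is in Appendix A.5.

*Proof sketch.* With colors added to the gadgets, the Taylor coefficient from Theorem 3.1 becomes proportional to the number of 3-edge-colorings of a cubic graph. Interpolation recovers this number from Kernel values with only $O(n)$ bits of accuracy.

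### 3.4 Dot-Product Attention

For Softmax self-attention with $d^{-1/2}$ scaling and unit weight variances, the GP of Hron et al. (2020) has diagonal entries
$$K^{\rm dot}_{ii}=\sum_{s,t}\Lambda_{st}\,\mathbb E[\mathrm{Softmax}(u)_s\,\mathrm{Softmax}(u)_t],\qquad u\sim N(0,\Lambda_{ii}\Lambda).$$

**Corollary 3.2.** Every $k$-index formula for $K^{\rm dot}$ has worst-case error at least $\exp(-Ck)$. Both hardness statements of Theorem 3.3 hold for the entries of $K^{\rm dot}$.

*Proof.* Take $a=\beta=1$. In our instances $x_0=0$ and every $\Lambda_{ii}$ is $0$ or $1$. If $\Lambda_{ii}=1$, then $K^{\rm dot}_{ii}=K_{00}$, which transfers the hardness. Also $K_{00}=\sum_i\Lambda_{ii}K^{\rm dot}_{ii}/\operatorname{tr}\Lambda$. So a formula for $K^{\rm dot}$ gives one for $K_{00}$ on these instances, with no more indices and no larger error. ∎

## 4 Discussion & Conclusion

Replacing the Softmax was necessary for the kind of closed form that Cobanoglu (2023) obtained. With the Softmax, no fixed number of indices gives an exact formula. Each further bit of accuracy costs a constant number of indices, and no algorithm has polylogarithmic dependence on $1/\varepsilon$ and polynomial dependence on the input length unless $\mathrm{FP}=\#\mathrm P$.

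These are worst-case results for one layer, and they do not rule out sampling at moderate accuracy. The constants in Theorems 3.1 and 3.2 do not match. The optimal exponent of $1/\varepsilon$ in the running time also remains open. Under the randomized ETH it is positive and at most $2$.

## A Appendix

### A.1 The Hard Instances

Let $G$ be a connected simple cubic graph with $m$ vertices and $E=3m/2$ edges. Note that $m$ is even. We say *vertices* for $G$ and *nodes* for the star.

Each vertex $v$ has a list $\ell_{v,1},\dots,\ell_{v,6}$ of maps from its three edges to the colors $\{1,2,3\}$. Let $\mathcal N$ be the number of ways to choose one list position at each vertex so that the two ends of every edge give it the same color. We use two kinds of lists.

- *Constant lists:* all six maps are identically $1$. Then $\mathcal N=6^m$.
- *Proper lists:* the six maps are the six bijections. Then $\mathcal N$ is the number of proper 3-edge-colorings of $G$.

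The *gadget* of $v$ consists of the 24 nodes $(v,r,\sigma)$. Here $1\le r\le6$, and $\sigma$ assigns signs $\pm1$ with product $+1$ to the three edges at $v$.

For an edge $e$ at $v$ and a color $\chi$, let $b_{v,e,\chi}\in\mathbb R^{24m}$ have entry $\sigma_e\mathbf 1[\ell_{v,r}(e)=\chi]$ at $(v,r,\sigma)$, and vanish outside this gadget. For $e=vv'$ put
$$B_e=\sum_\chi\big(b_{v,e,\chi}b_{v',e,\chi}^T+b_{v',e,\chi}b_{v,e,\chi}^T\big),\qquad \Lambda(\boldsymbol\eta)=I+\sum_e\eta_eB_e .$$
Suppose all $|\eta_e|\le\eta_*:=1/288$. The absolute row and column sums of $\Lambda(\boldsymbol\eta)-I$ are then at most $72\eta_*$, so $\|\Lambda(\boldsymbol\eta)-I\|\le1/4$. For real $\boldsymbol\eta$ it follows that $\Lambda(\boldsymbol\eta)$ is a Gram matrix of unit vectors.

These vectors are the features of $24m$ leaves. The star has $M\ge1$ further nodes with feature $0$, one of which is the center. Thus $n=24m+M$. Write $\kappa(\boldsymbol\eta)$ for $\kappa_{00}$.

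#### Integral representation

Let $u,y,z$ be independent $N(0,\Lambda(\boldsymbol\eta))$ vectors, and let $\xi=(u,y,z)$. Put
$$Z=M+\sum_s\varphi(u_s),\quad S_1=\sum_sy_s\varphi(u_s),\quad S_2=\sum_sz_s\varphi'(u_s),\quad S_3=\sum_sy_sz_s\varphi'(u_s).$$
With $u_s=\langle c_2,x_s\rangle$ and $y_s=\langle w,x_s\rangle$ we have $\langle w,f_0\rangle=S_1/Z$. The derivative of this ratio in an independent standard Gaussian direction of $c$ is $S_3/Z-S_1S_2/Z^2$. Therefore
$$\kappa(\boldsymbol\eta)=\mathbb E_{\boldsymbol\eta}\Big[(S_1/Z)^2+\theta\,(S_3/Z-S_1S_2/Z^2)^2\Big].$$
Since $\int_0^\infty t^{q-1}\exp(-tZ)\,dt=(q-1)!\,Z^{-q}$, this becomes
$$\kappa(\boldsymbol\eta)=\int_0^\infty\mathbb E_{\boldsymbol\eta}\Psi_t\,\frac{dt}t,\qquad \Psi_t=Q(tS_1,tS_2,tS_3)\exp(-tZ),\tag{1}$$
where
$$Q(X_1,X_2,X_3)=X_1^2+\theta\big(X_3^2-X_1X_2X_3+\tfrac16X_1^2X_2^2\big).$$

**Lemma A.1.** Both $\kappa(\boldsymbol\eta)$ and $\mathbb E_{\boldsymbol\eta}\Psi_t$ extend holomorphically to the polydisc $|\eta_e|\le\eta_*$. There,
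$$|\kappa(\boldsymbol\eta)|\le C^m,\qquad|\mathbb E_{\boldsymbol\eta}\Psi_t|\le C^m\exp(-Mt),$$
with $C$ independent of $M$. Equation (1) may be differentiated under the integral.

*Proof.* Let $Z'=Z-M$. Since $|\varphi'|\le\beta\varphi$, we have $|S_1|,|S_2|\le C\|\xi\|Z'$ and $|S_3|\le C\|\xi\|^2Z'$. Hence
$$|\Psi_t|\le C(1+\|\xi\|)^4\big((tZ')^2+(tZ')^4\big)\exp(-tZ'-tM).$$
So both $\exp(Mt)|\Psi_t|$ and $\int|\Psi_t|\,dt/t$ are at most $C(1+\|\xi\|)^4$.

On the complex polydisc, $\|\Lambda^{-1}-I\|\le1/3$ and $|\det\Lambda|\ge(3/4)^{24m}$. The Gaussian density of $\xi$ therefore extends holomorphically, with modulus at most $C^m$ times the density of $N(0,\frac32I)$. The claims follow by dominated convergence, Fubini's theorem and Cauchy's formula. ∎

### A.2 The Leading Coefficient

Fix an edge $e_0$. Let $\Lambda^+(\eta)$ be the instance with all $\eta_e=\eta$. Let $\Lambda^-(\eta)$ be the same instance except that $\eta_{e_0}=-\eta$. Let $g(\eta)$ be the value of $\kappa$ on $\Lambda^+(\eta)$ minus its value on $\Lambda^-(\eta)$, and put
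$$\Gamma=\Big(\prod_e\partial_{\eta_e}\Big)\kappa\,\Big|_{\boldsymbol\eta=0}.$$

**Lemma A.2.** The coefficient of $\eta^E$ in $g$ is $2\Gamma$.

*Proof.* Let $e,e'$ meet at $v$. Negating $\sigma_e$ and $\sigma_{e'}$ permutes the gadget of $v$. This permutation negates $B_e$ and $B_{e'}$, fixes the other edge matrices, and does not change $\kappa$. So in every Taylor monomial of $\kappa$, the exponents of $\eta_e$ and $\eta_{e'}$ have the same parity.

As $G$ is connected, the exponents in a monomial are all even or all odd. The even monomials cancel in $g$, and the odd ones double. The only odd monomial of degree $E$ is $\prod_e\eta_e$. ∎

**Lemma A.3.** There are integers $J,m_0$ and a constant $C$ such that, for $m\ge m_0$ and $Jm\le M\le2Jm$,
$$\Gamma=\mathcal N\,\Gamma_0,\qquad \Gamma_0\ge\exp(-Cm),$$
where $\Gamma_0$ does not depend on the lists.

*Proof.* Let $\Gamma_t$ be the same mixed derivative of $\mathbb E_{\boldsymbol\eta}\Psi_t$, for $t>0$. Then $\Gamma=\int\Gamma_t\,dt/t$.

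*Step 1: factorization.* For a label $j\in\{u,y,z\}$, let $D^j_{v,e,\chi}$ differentiate the $j$-block of $\xi$ in the direction $b_{v,e,\chi}$. By Price's identity, $\partial_{\eta_e}$ acts on the Gaussian density as the constant-coefficient operator $\sum_{j,\chi}D^j_{v,e,\chi}D^j_{v',e,\chi}$. Hence, with $\xi$ standard Gaussian and derivatives taken in $\zeta$,
$$\Gamma_t=\prod_{e=vv'}\Big(\sum_{j,\chi}D^j_{v,e,\chi}D^j_{v',e,\chi}\Big)\,\mathbb E\Psi_t(\xi+\zeta)\Big|_{\zeta=0}.\tag{2}$$

Introduce formal variables $\alpha_1,\alpha_2,\alpha_3$, and discard all terms of degree five or more in them. For $\zeta\in\mathbb R^3$ define
$$h(\zeta)=\mathbb E\exp\big(t[-\varphi(u)+\alpha_1y\varphi(u)+\alpha_2z\varphi'(u)+\alpha_3yz\varphi'(u)]\big),\qquad (u,y,z)\sim N(\zeta,I_3).$$
The expectation is taken coefficient by coefficient. Each coefficient is smooth in $\zeta$. The constant coefficient is positive, so $\log h$ is defined. The leaves are independent at $\boldsymbol\eta=0$, which gives
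$$\mathbb E\Psi_t(\xi+\zeta)=\exp(-Mt)\;Q(\partial_\alpha)\prod_v\exp\Big(\sum_{s\in\text{gadget of }v}\log h(\zeta_s)\Big)\Big|_{\alpha=0}.$$

Expand (2) by choosing a label and a color for each edge. The factor of $v$ then receives three derivatives. Each vector $b_{v,e,\chi}$ sums to zero, so the first derivatives of the exponent vanish. Every partition of three derivatives into several blocks contains a block of size one. Thus only the third derivative of the exponent survives in the chain rule.

The three signs at a node multiply to $1$. So the factor of $v$ equals
$$4\cdot\#\{r:\ell_{v,r}\text{ gives the chosen colors}\}\cdot\tau_{j_1j_2j_3},\qquad \tau_{j_1j_2j_3}:=h(0)^{24}\,\partial_{j_1}\partial_{j_2}\partial_{j_3}\log h(0),$$
where $j_1,j_2,j_3$ are the labels at $v$. Summing over the colors gives
$$\Gamma_t=4^m\mathcal N\exp(-Mt)\,q(t),\qquad q(t)=Q(\partial_\alpha)P\big|_{\alpha=0},\qquad P=\sum_{\text{edge labelings }j}\ \prod_v\tau_{j(v)}.\tag{3}$$
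The function $q$ depends neither on the lists nor on $M$. Lemma A.1 and Cauchy's estimate, applied with constant lists, show that
$$|q(t)|\le C^m\qquad\text{for all }t>0.\tag{4}$$

*Step 2: the vertex factors for small $t$.* Let $\mu(x)=\mathbb E\varphi(x+u)$ with $u\sim N(0,1)$, and let $\mu_p=\mu^{(p)}(0)$. As distributions,
$$\varphi''=\psi_2+(1-a)\beta\,\delta_0,\qquad\varphi'''=\psi_3+(1-a^2)\beta^2\delta_0+(1-a)\beta\,\delta_0'.$$
The pointwise derivatives $\psi_2,\psi_3$ are nonnegative, and positive on $(0,\infty)$. The Gaussian density has derivative zero at $0$. Hence $\mu_2,\mu_3>0$.

As $t\downarrow0$,
$$h(\zeta)=1+t\big[-\mu(\zeta_u)+\alpha_1\zeta_y\mu(\zeta_u)+\alpha_2\zeta_z\mu'(\zeta_u)+\alpha_3\zeta_y\zeta_z\mu'(\zeta_u)\big]+O(t^2).$$
This holds coefficientwise, and also after up to three derivatives at $\zeta=0$. Indeed, the derivatives fall on the Gaussian density, and the remainder in the integrand is at most $t^2$ times a function of exponential growth. So, up to $O(t^2)$,
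$$\tau_{uuu}=-t\mu_3,\qquad\tau_{uuy}=t\alpha_1\mu_2,\qquad\tau_{uuz}=t\alpha_2\mu_3,\qquad\tau_{uyz}=t\alpha_3\mu_2,\tag{5}$$
and the remaining entries of the symmetric tensor $\tau$ are zero. Put $\tau_0=\tau_{uuu}|_{\alpha=0}=-t\mu_3+O(t^2)$.

*Step 3: positivity of $q$ for small $t$.* Consider the coefficient in $P$ of a monomial in $\alpha$ of degree $p\le4$. It is a sum over edge labelings and over the ways to distribute the $p$ letters of the monomial among the vertices. Call a vertex *marked* if it receives a letter. Two facts hold exactly, for every $t$.

- An unmarked vertex contributes $\tau_0$ if its edges are all labeled $u$, and zero otherwise. This is because $h|_{\alpha=0}$ depends only on $\zeta_u$.
- A vertex with exactly one letter contributes zero if its edges are all labeled $u$. This is because the part of $h$ linear in $\alpha$ vanishes when $\zeta_y=\zeta_z=0$.

In a nonzero term, therefore, labels other than $u$ occur only between marked vertices. Moreover, each connected component of marked vertices holds at least two letters. Since $G$ is cubic, there are $O(m^{\lfloor p/2\rfloor})$ nonzero terms.

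By (5), each term divided by $\tau_0^m$ equals a bounded limiting value plus $O(t)$. This is uniform in $m$, because at most four factors differ from $\tau_0$. Put $\rho=\mu_2/\mu_3$.

- For $\alpha_1^2$, the limit is nonzero only if the two letters lie at the ends of one edge labeled $y$. There are $E$ such terms, each with limit $\rho^2$.
- For $\alpha_1^2\alpha_2^2$, the limit is nonzero only if, in addition, the letters $\alpha_2$ lie at the ends of a disjoint edge labeled $z$. There are $E(E-5)$ such terms, each with limit $\rho^2$.
- The monomials $\alpha_3^2$ and $\alpha_1\alpha_2\alpha_3$ contribute $O(m)$ in total.

Consequently
$$\frac{q(t)}{\tau_0^m}=\begin{cases}2E\rho^2+O(tm)&\text{if }\theta=0,\\[2pt] \frac23E^2\rho^2+O(m+tm^2)&\text{if }\theta=1.\end{cases}$$
For suitable constants $t_0,m_0$, the right side is at least $1$ whenever $t\le t_0$ and $m\ge m_0$. Since $m$ is even, after decreasing $t_0$ we obtain
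$$q(t)\ge(\mu_3t/2)^m\qquad(0<t\le t_0).\tag{6}$$

*Step 4: integration.* By (3), $\Gamma=\mathcal N\Gamma_0$ with
$$\Gamma_0=4^m\int_0^\infty q(t)\exp(-Mt)\,\frac{dt}t.$$
Let $J\ge1/t_0$. Use (6) on $[1/(2J),1/J]$, nonnegativity on the rest of $(0,t_0]$, and (4) beyond $t_0$. This gives
$$4^{-m}\Gamma_0\ge\Big(\frac{\mu_3}{4J}\Big)^m\exp(-2m)\ln2-C^m\exp(-Jt_0m).$$
Here $C$ does not depend on $J$. For a large enough constant $J$, the second term is at most half of the first. ∎

The next lemma recovers $\Gamma$ from values of $g$ at a loss of only $O(m)$ bits.

**Lemma A.4.** For every constant $C_1$ there is a constant $C_2$ with the following property. In time polynomial in $m$ one can compute rationals $\eta^{(l)}\in[-\eta_*,\eta_*]$ and $\omega_l$, for $-E\le l\le E$, such that
$$\sum_l|\omega_l|\le\exp(C_2m),\qquad\Big|\sum_l\omega_l\,g(\eta^{(l)})-2\Gamma\Big|\le\exp(-C_1m).$$

*Proof.* Fix a rational $r\in(0,1/2]$ and put $\eta^{(l)}=r\eta_*l/E$. Let $\omega_l$ be the coefficient of $\eta^E$ in the $l$-th Lagrange basis polynomial for these points.

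In the variable $\eta/(r\eta_*)$, the numerator of that polynomial has absolute coefficient sum at most $2^{2E}$. Its denominator has modulus $(E+l)!\,(E-l)!/E^{2E}\ge\exp(-2E)$. Hence $\sum_l|\omega_l|\le C^mr^{-E}$, with $C$ independent of $r$.

By Lemma A.2, these weights return exactly $2\Gamma$ on the Taylor polynomial of $g$ of degree $2E$. By Lemma A.1 and Cauchy's estimate, the Taylor remainder at each point is at most $C^mr^{2E}$. The total error is at most $C^{2m}r^E$. A small enough constant $r$ gives both bounds. ∎

### A.3 Lower Bound for Formulas (Theorem 3.1)

**Lemma A.5.** Suppose that for every set $U$ of at most $k$ vertices, $G-U$ has a component $\mathrm{big}(U)$ with more than $m/2$ vertices. Then every $k$-index formula has the same value at $(0,0)$ on $\Lambda^+(\eta)$ and on $\Lambda^-(\eta)$.

*Proof.* Note that $U'\subseteq U$ implies $\mathrm{big}(U)\subseteq\mathrm{big}(U')$.

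A *flip* $F$ chooses, at each vertex $v$, an even subset $F_v$ of its edges. It defines a permutation $\pi_F$ of the nodes, which negates $\sigma_e$ for $e\in F_v$ in the gadget of $v$ and fixes the nodes with feature $0$. This permutation preserves the star.

Call $e=vv'$ *bad* if $\mathbf 1[e\in F_v]+\mathbf 1[e\in F_{v'}]+\mathbf 1[e=e_0]$ is odd. Then $\Lambda^-_{\pi_Fs,\pi_Ft}=\Lambda^+_{st}$, unless $s$ and $t$ lie in the gadgets at the two ends of a bad edge.

For an assignment $\mathbf s$ of nodes to the $k$ index variables, let $U(\mathbf s)$ be the set of vertices whose gadgets it meets. Call $\mathbf s$ and $\mathbf s'$ *matched* if $\mathbf s'=\pi_F\mathbf s$ for a flip with exactly one bad edge, and this edge lies in $\mathrm{big}(U(\mathbf s))$.

We prove by induction that every formula has the same value on $(\Lambda^+,\mathbf s)$ and on $(\Lambda^-,\mathbf s')$, for all matched pairs and all values of the real variables. For the basic formulas this holds because the bad edge avoids $U(\mathbf s)$. Applying a function or integrating preserves the equality.

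Now consider a sum over one index. Let $U'$ be the set of vertices whose gadgets are met by the other $k-1$ indices. For each vertex $v$, choose an edge $e_v$ in $\mathrm{big}(U'\cup\{v\})$. Both $e_v$ and the bad edge lie in the connected graph $\mathrm{big}(U')$. Join them there by a sequence of edges in which consecutive edges share a vertex. At each shared vertex, toggle the two edges in $F$. This gives a flip $F^v$ that agrees with $F$ on $U'$ and whose only bad edge is $e_v$.

Let $\pi$ act as $\pi_{F^v}$ on the gadget of $v$, and as the identity on the nodes with feature $0$. It is a bijection. Setting the summed index to $s$ in $\mathbf s$ and to $\pi(s)$ in $\mathbf s'$ gives a matched pair. The matching flip is $F^v$ if $s$ lies in the gadget of $v$, and $F$ if $s$ has feature $0$. So the two sums agree term by term.

Finally, the assignment that puts every index at the center is matched with itself by the empty flip. ∎

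*Proof of Theorem 3.1.* Let $m$ be the largest even integer with $(24+J)m\le n$, and put $M=n-24m$. For large $n$ we have $m\ge m_0$ and $Jm\le M\le2Jm$.

For every large even $m$ there is a simple cubic graph $G$ in which each set $S$ of at most $m/2$ vertices has at least $|S|/6$ outgoing edges (Bollobás, 1988). Such a graph is connected. If $|U|\le k$ and all components of $G-U$ have at most $m/2$ vertices, then $(m-k)/6\le3k$. So Lemma A.5 applies for all $k<m/19$ and all $|\eta|\le\eta_*$.

Use constant lists. By Lemma A.3, $\Gamma\ge\exp(-Cm)$. Lemma A.4 with $C_1=C$ gives $\sum_l\omega_lg(\eta^{(l)})\ge\exp(-Cm)$. Hence some $l$ satisfies
$$|g(\eta^{(l)})|\ge\exp(-(C+C_2)m).$$
The instances $\Lambda^\pm(\eta^{(l)})$ prove the theorem. ∎

### A.4 Upper Bound for Formulas (Theorem 3.2)

The graph and the features are now arbitrary. Fix $i$ and $j$.

#### The Kernel as a single ratio

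Put $v_{is}=(\log\varphi)'(u_{is})\,(x_i,x_s)$, so that $\|v_{is}\|\le\sqrt2\beta$. Then
$$\nabla_cf_i=\sum_{s,t\in N(i)}p_{is}p_{it}\,x_s(v_{is}-v_{it})^T.$$
For a quadruple $q=(s,t,s',t')\in N(i)^2\times N(j)^2$ define
$$d_q=\varphi(u_{is})\varphi(u_{it})\varphi(u_{js'})\varphi(u_{jt'}),\qquad \nu_q=\Lambda_{ss'}\big(1+\theta\langle v_{is}-v_{it},v_{js'}-v_{jt'}\rangle\big).$$
Both depend on $c$ only through the four scores of $q$. With $D=\sum_qd_q$,
$$\kappa_{ij}=\sum_q\mathbb E\frac{\nu_qd_q}{D},\qquad|\nu_q|\le1+8\beta^2.\tag{7}$$

#### One step of the expansion

Let $T$ be a sequence of quadruples, and let $\mathbb E_T$ denote conditioning on all their scores. Let $\hat d_{T,q}$ be $d_q$ with each score replaced by its conditional mean, and put $\hat D_T=\sum_q\hat d_{T,q}$.

Conditionally, each score differs from its mean by a centered Gaussian of variance at most $2$. Also $\log\varphi$ is $\beta$-Lipschitz. So the ratios $r_q=d_q/\hat d_{T,q}$ satisfy
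$$\mathbb E_T\,r_q^{4}\le C_0^2,\qquad\mathbb E_T\,r_q^{-2}\le C_0^2,$$
for a constant $C_0\ge1$ that depends neither on $T$ nor on the conditioned values. The ratio $D/\hat D_T$ is a convex combination of the $r_q$, with weights fixed by the conditioning. Jensen's inequality therefore gives
$$\mathbb E_T(\hat D_T/D)^2\le C_0^2.\tag{8}$$

Put $R=4C_0^2$ and $Y=\sum_q(d_q-R\hat d_{T,q})_+$. From $(r-R)_+\le r^2/R$ and Jensen's inequality, $\mathbb E_T(Y/\hat D_T)^2\le C_0^2/R^2$. By (8) and Cauchy–Schwarz, $\mathbb E_T[Y/D]\le1/4$.

Define the signed weights
$$\lambda_{T,q}=\frac{\hat d_{T,q}-d_q/R}{\hat D_T}.$$
They depend only on the scores of $T$ and $q$. They sum to $1-D/(R\hat D_T)$, so
$$\frac1D=\frac1{R\hat D_T}+\sum_q\frac{\lambda_{T,q}}D.\tag{9}$$
Their absolute values sum to $1-(D-2Y)/(R\hat D_T)$. By (8), $1/\hat D_T\ge\mathbb E_T[1/D]/C_0$. With $\delta=1/(2RC_0)$ we obtain
$$\mathbb E_T\sum_q\frac{|\lambda_{T,q}|}D=\mathbb E_T\frac1D-\frac{1-2\,\mathbb E_T[Y/D]}{R\hat D_T}\le(1-\delta)\,\mathbb E_T\frac1D.\tag{10}$$

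#### Iteration

Define $W_{(q)}=\nu_qd_q$ and $W_{(T,q)}=W_T\lambda_{T,q}$. Then $W_T$ is a function of the scores of $T$. By (7), (10) and the tower property,
$$\sum_{|T|=l+1}\mathbb E\frac{|W_T|}D\le(1+8\beta^2)(1-\delta)^l.\tag{11}$$
The quantities $W_T/\hat D_T$ are integrable too, because $\mathbb E_T[1/D]\ge1/\mathbb E_TD\ge1/(C_0\hat D_T)$.

Substituting (9) into (7) $l$ times gives
$$\kappa_{ij}=\sum_{1\le|T|\le l}\mathbb E\frac{W_T}{R\hat D_T}+\sum_{|T|=l+1}\mathbb E\frac{W_T}D.$$
The first sum is our formula, and (11) bounds its error.

It remains to count indices. The scores have covariance $\mathbb E[u_{is}u_{jt}]=\Lambda_{ij}+\Lambda_{st}$. Write the scores of $T$ as the square root of their covariance matrix applied to at most $4l$ standard Gaussian real variables, and integrate over these variables. For each prefix $T'$ of $T$, the quantity $\hat d_{T',q}$ is a function of these variables and of the entries of $\Lambda$ among $i,j,T,q$. Factors of $A$ restrict the sums to neighbors.

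So we need two indices for $i,j$ and $4l$ indices for $T$. Four more indices are reused in all the sums $\hat D_{T'}$. For $k\ge10$ take $l=\lfloor(k-6)/4\rfloor$, and for smaller $k$ use the formula $0$. This proves Theorem 3.2. ∎

### A.5 Hardness (Theorem 3.3)

We use two published facts.

- Counting the proper 3-edge-colorings of a simple cubic graph is #P-complete (Cai and Govorov, 2020, Theorem 1.1).
- Holyer (1981) reduces 3-SAT to 3-edge-colorability of a cubic graph whose size is linear in the number of clauses. By the Sparsification Lemma (Impagliazzo, Paturi and Zane, 2001), ETH therefore excludes time $O(2^{\delta'm})$ for this problem, for some $\delta'>0$.

The number of colorings is multiplicative over components, and components of bounded size can be handled directly. So let $G$ be connected with $m\ge m_0$, and let $\mathrm{col}(G)\le6^m$ be its number of colorings. Take $M=Jm$, so that $n=O(m)$.

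By Lemma A.3, $\Gamma_0\ge\exp(-Cm)$. Choose $C_1$ in Lemma A.4 so that $\exp(-C_1m)\le\exp(-Cm)/20$. Evaluate $\kappa_{00}$ on all instances $\Lambda^\pm(\eta^{(l)})$, once with proper lists and once with constant lists, to accuracy
$$\varepsilon\le\tfrac12\exp(-(C_1+C_2)m).$$
The choice $\varepsilon=2^{-C'n}$ suffices for a constant $C'$. There are $O(m)$ evaluations, and the entries of each Gram matrix are rationals with $O(\log m)$ bits.

The two weighted sums from Lemma A.4 each have error at most $\Gamma_0/10$. So they have the form
$$V_1=2\Gamma_0(\mathrm{col}(G)+\epsilon_1),\qquad V_2=2\Gamma_0(6^m+\epsilon_2),\qquad|\epsilon_1|,|\epsilon_2|\le\tfrac1{20}.$$
The unknown $\Gamma_0$ cancels in their ratio:
$$\Big|6^m\frac{V_1}{V_2}-\mathrm{col}(G)\Big|\le\frac{|\epsilon_1|+|\epsilon_2|}{1-1/20}<\frac12 .$$
Rounding recovers $\mathrm{col}(G)$, which proves part 1.

An algorithm as in part 2 would perform all the evaluations in time $2^{O(\gamma m)}\mathrm{poly}(m)$. For small enough $\gamma$ this contradicts ETH. For a randomized algorithm, take the median of $O(\log m)$ runs for each evaluation. ∎
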